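# Nearly Square-Root Minimax Regret under Controller Identifiability in Degenerate LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online linear quadratic control with a possibly singular input penalty, Vignola, Zeilinger and Lee (2026) obtain $O(\log^2T)$ expected regret at any system satisfying controller identifiability. Their constant depends on the system and blows up near systems where the condition fails. We determine what remains of this guarantee in the worst case over a family that contains no such system. Consider well-posed, affinely parametrized problems with $n$ states, at most $n$ inputs, Gaussian noise, a positive definite state cost and a known common stabilizing gain. Suppose the parameter ranges over a compact box and controller identifiability holds at every point. We prove that the supremum of the minimax regret exponent over these families is $\frac12-2^{-\Theta(n^2)}$. The lower bound holds for single-input minimum variance control with an invertible state matrix. With an invertible state matrix and a positive definite input penalty, the same hypotheses give $O(\log T)$. In the same minimum variance setting, every rational exponent in $(0,\frac12)$ occurs in some dimension, and distinguishing it from logarithmic regret is NP-hard. Two states and two parameters suffice for regret $\Theta(T^{1/3})$.

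## 1 Introduction

An adaptive controller must gather the information it needs while paying for the inputs that produce it. In the linear–quadratic regulator (LQR), the price depends on what the optimal feedback reveals by itself. If this feedback hides a model change that matters for control, the learner has to probe, and regret over $T$ rounds is of order $\sqrt T$. *Controller identifiability* (CI) is the condition that no such change exists (Liu, 2026a).

Vignola et al. (2026) extended CI to singular input penalties (*degenerate* LQR), where it can hold although the dynamics are not identifiable. They proved that certainty equivalence (CE) has $O(\log^2T)$ regret at each system satisfying CI. They also showed that the bound is not uniform over a family containing a system where CI fails. This suggests that a uniform bound should hold on a compact family as soon as CI holds at all of its points.

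We show that it does not. With no input penalty, CI at every point is compatible with minimax regret $T^\alpha$ for $\alpha$ arbitrarily close to $1/2$. We also determine how close $\alpha$ can be in a given dimension.

### 1.1 Related Work

**Logarithmic and square-root regret.** For fully unknown dynamics, the optimal regret is of order $\sqrt T$ up to logarithms (Simchowitz and Foster, 2020). Polylogarithmic regret becomes possible when the input matrix is known (Cassel et al., 2020). Ziemann and Sandberg (2021) traced square-root lower bounds to uninformative optimal policies. For positive definite input penalties, Liu (2026a) proved that CI separates the two regimes on neighborhoods of radius $O(T^{-1/4})$. For an invertible state matrix, that work also gives logarithmic regret on small fixed neighborhoods. The latter result relies on full parameter identifiability, which CI no longer implies when the penalty is singular.

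**Degenerate cost functions.** For minimum variance control (MVC), Vignola et al. (2026) obtain a uniform constant when the state matrix is unrestricted and the range of the input matrix is known. Their $\Omega(\sqrt T)$ bound survives the removal of the one system that violates CI, but the remaining family is not closed. Neither result settles the case of a general compact family on which CI always holds.

**Intermediate rates.** The closest work is Liu (2026b), on control from noisy outputs with a positive definite input penalty. It expresses the minimax rate on a parameter ball through an inequality between pairs of models, shows that polynomial exponents are rational and computable, and gives a $T^{1/3}$ example. That example depends on measurement noise: with exact state observations, its family violates CI. Our probing schedule and our two-system bounds (Propositions 12 and 13(a), and Theorem 3(c)) adapt the method of that paper to our setting. To our knowledge, it was not known whether polynomial regret can occur when CI holds throughout a compact family, which exponents occur, or how they depend on the dimension.

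**Algebraic tools.** We use the effective Łojasiewicz inequality of Basu and Mohammad-Nezhad (2024). Repeated squaring is the classical source of large Łojasiewicz exponents; see their Example 1. We fit $k^2$ squarings into one product of matrices of size $O(k)$, using an index pattern inspired by Strassen's (1987) degeneration of matrix multiplication into independent scalar products.

### 1.2 Contributions

All results concern affine families satisfying Assumption 1, with constants that may depend on the family.

- In Section 2.2, we introduce the *order* of CI, which compares the curvature of the cost with the Fisher information across a family.
- In Section 3.1, we show that CI throughout a box, or another semialgebraic set of bounded degree, gives regret $O(T^{1/2-\eta})$ with $\eta=2^{-O(n(n+m))}$. Here $n$ and $m$ are the numbers of states and inputs.
- In Section 3.2, we prove our main result: this dependence on $n$ is sharp, already for single-input MVC with an invertible state matrix. We also realize every rational exponent in $(0,1/2)$ and show that verifying CI over a box is coNP-hard.
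- In Section 4, we give the construction behind these lower bounds, and a controllable two-state example with regret $\Theta(T^{1/3})$.

## 2 Problem Setting

Unless stated otherwise, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\mathbf e_j$ is a coordinate vector. The constants $c,C>0$, and those implicit in $\lesssim$, $\asymp$, $O$, $\Omega$ and $\Theta$, may depend on the family. They never depend on $T$ or on the point of the family under consideration. Constants in expressions such as $2^{-\Theta(n^2)}$ do not depend on the family, except through a stated degree bound.

### 2.1 Degenerate LQR on a Family

**Dynamics and model class.** The state $x_t\in\mathbb R^n$ is observed exactly and obeys
$$x_{t+1}=A(\theta)x_t+B(\theta)u_t+w_t,\qquad x_1=0,$$
where $u_t\in\mathbb R^m$ and the $w_t\sim\mathcal N(0,I)$ are independent. The map $\theta\mapsto[A(\theta)\ B(\theta)]$ on $\mathbb R^p$ is known, affine and injective. Its linear part is written $h\mapsto[\Delta A_h\ \Delta B_h]$. The unknown $\theta$ lies in a known set $\mathcal F$, and the stage cost is $c_t=x_t^\top Qx_t+u_t^\top Ru_t$.

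**Assumption 1.** The set $\mathcal F$ is nonempty and compact, $Q\succ0$ and $R\succeq0$. There is a known gain $K_0$ such that, for every $\theta\in\mathcal F$, the matrix $A(\theta)+B(\theta)K_0$ is Schur stable and $\ker R\cap\ker B(\theta)=\{0\}$.

We call such a problem a *family*. A family is *simple* if $m=1$, $Q=I$, $R=0$, the set $\mathcal F$ is a box with nonempty interior, and $A(\theta)$ is invertible on $\mathcal F$.

**Optimal controller.** We use the following facts from Vignola et al. (2026, Appendix A), omitting the argument $\theta$ when it is clear. The Riccati equation has a unique positive definite solution $P$, which is analytic near each point of $\mathcal F$. Put
$$S=R+B^\top PB\succ0,\qquad K=-S^{-1}B^\top PA,\qquad L=A+BK.$$
Then $K$ is the optimal gain, the optimal average cost is $J=\operatorname{Tr}P$, and
$$P=Q+K^\top RK+L^\top PL,\qquad RK+B^\top PL=0.\tag{1}$$

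**Minimax regret.** With $R_T=\sum_{t=1}^T(c_t-J(\theta))$, we study
$$\mathfrak R_T(\mathcal F)=\inf_\pi\sup_{\theta\in\mathcal F}\mathbb E^\pi_\theta[R_T].$$
The policy $\pi$ is causal, may randomize, and may depend on $\mathcal F$ and $T$.

### 2.2 The Order of Controller Identifiability

Let $\mathcal I_\theta$ be the stationary per-step Fisher information at $\theta$ under the fixed feedback $K(\theta)$. Let $\mathcal H_\theta$ be the Hessian, at $\vartheta=\theta$, of the average cost of the gain $K(\vartheta)$ on the system $\theta$. As in Vignola et al. (2026), CI holds at $\theta$ if $\ker\mathcal I_\theta\subseteq\ker\mathcal H_\theta$. We say that CI holds *throughout* $\mathcal F$ if it holds at each point.

This inclusion says that the curvature vanishes wherever the information does. It does not say which of the two vanishes faster.

**Definition 1.** For $\ell\ge1$, CI holds with *order* $\ell$ on $\mathcal F$ if
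$$(h^\top\mathcal H_\theta h)^\ell\lesssim h^\top\mathcal I_\theta h\qquad\text{for all }\theta\in\mathcal F\text{ and }\|h\|=1.$$

The order can be read from two linear maps used by Vignola et al. (2026),
$$D_\theta h=\Delta A_h+\Delta B_hK(\theta),\qquad M_\theta h=\Delta B_h^\top P(\theta)L(\theta).$$
The first assertion below is theirs. Both assertions are proved in Appendix A.

**Lemma 2.** *CI holds at $\theta$ if and only if $\ker D_\theta\subseteq\ker M_\theta$. It holds with order $\ell$ on $\mathcal F$ if and only if $\|M_\theta h\|^\ell\lesssim\|D_\theta h\|$ for all $\theta\in\mathcal F$ and $\|h\|=1$.*

**Examples.** Suppose that $R\succ0$, that $A$ is invertible on $\mathcal F$, and that CI holds throughout. Then $\mathcal I_\theta\succ0$ (Liu, 2026a, Corollary 2), so compactness gives order 1. In MVC with a known range of $B$, equation (1) gives $M_\theta=0$, and the order is again 1.

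## 3 Main Results

The regret exponent associated with order $\ell$ is
$$\alpha(\ell)=\frac{\ell-1}{2\ell-1}=\frac12-\frac1{4\ell-2}.$$
Section 3.1 bounds the regret in terms of the order, and the order in terms of the dimension. Section 3.2 shows that both steps are sharp.

### 3.1 Regret Upper Bound

#### 3.1.1 Algorithm

The procedure $\mathrm{Block}(\hat K,s,N,\mathcal S)$ plays $u_t=\hat Kx_t+s\eta_t$ for $N$ rounds, with fresh $\eta_t\sim\mathcal N(0,I)$. It returns a measurably chosen minimizer over $\vartheta\in\mathcal S$ of
$$\sum_t\|x_{t+1}-A(\vartheta)x_t-B(\vartheta)u_t\|^2,$$
where the sum runs over these $N$ rounds. Algorithm 1 combines the warm-up and fallback of Cassel et al. (2020) and Vignola et al. (2026) with the probing schedule of Liu (2026b).

> **Algorithm 1** (CE with decaying probing). *Inputs:* $T$, $\rho\in[1,2]$, and $\varepsilon,C_w>0$.
>
> 1. Play $u_1=0$, and set $\hat\theta_0\gets\mathrm{Block}(K_0,1,\lceil C_w\log T\rceil,\mathcal F)$.
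> 2. Let $\mathcal S$ consist of the $\vartheta\in\mathcal F$ whose matrix $[A\ B]$ is within distance $\varepsilon$ of that of $\hat\theta_0$.
> 3. For $i=0,1,\dots$, set $s_i=2^{-i/(2\rho)}$ and $\hat\theta_{i+1}\gets\mathrm{Block}(K(\hat\theta_i),s_i,2^i,\mathcal S)$.
>
> If $\|x_t\|>T$ during step 3, play $u=K_0x$ from that round on. Stop after round $T$.

#### 3.1.2 Regret guarantee

**Theorem 3.** *Let Assumption 1 hold.*

*(a) If CI holds with order $\ell$, then Algorithm 1 with $\rho=2-1/\ell$ and suitable $\varepsilon,C_w$ satisfies, for $T\ge2$,*
$$\sup_{\theta\in\mathcal F}\mathbb E_\theta[R_T]\le\begin{cases}C\log T,&\ell=1,\\ C\,T^{\alpha(\ell)},&\ell>1.\end{cases}$$

*(b) Let $d_0\ge10$, and let $\mathcal F$ be described by a finite Boolean combination of polynomial inequalities of degree at most $d_0$. If CI holds throughout $\mathcal F$, then it holds with order $(8d_0)^{6n(n+m)+14}$.*

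*(c) Under the hypotheses of (b), either $\mathfrak R_T(\mathcal F)=O(\log T)$, or $\mathfrak R_T(\mathcal F)=\Theta(T^\alpha)$ for a rational $\alpha\in(0,1/2)$.*

**Proof sketch.** A block of length $N$ determines the closed loop to accuracy $N^{-1/2}$ and the whole model to accuracy $N^{-1/2}/s$. With $s=N^{-1/(2\rho)}$, order $\ell$ turns these bounds into a gain error of order $s$, which balances the cost of probing. Part (b) is a Łojasiewicz inequality between $M_\theta$ and $D_\theta$. The details are in Appendices B and C.1.

### 3.2 Regret Lower Bound

**Theorem 4.** *For every $n\ge9$, there is a simple family with $n$ states throughout which CI holds and for which*
$$\mathfrak R_T(\mathcal F)=\Omega\big(T^{\alpha(\ell)}\big),\qquad\ell=2^{\lfloor n/9\rfloor^2}.$$

**Proof sketch.** The parameter consists of an actuator gain $b$ and a vector $\xi$ that is easy to estimate. An error in $b$ matters in proportion to $|\xi_1|$. At the hardest value of $b$, optimal feedback reveals $b$ only in proportion to $\|f(\xi)\|$, for a polynomial map $f$ that we design. CI asks only that $f(\xi)=0$ force $\xi_1=0$. We encode $k^2$ successive squarings in $9k$ states, so that this implication holds while $\|f\|\lesssim|\xi_1|^{2^{k^2}}$ along a curve. See Section 4 and Appendix C.4.

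Let $\alpha_n$ be the infimum of all $\alpha$ such that $\mathfrak R_T=O(T^\alpha)$ for every family on a box, with $n$ states and $m\le n$ inputs, throughout which CI holds. Theorem 3 with $d_0=10$ and Theorem 4 give the following.

**Corollary 5.** *For $n\ge9$,*
$$80^{-12n^2-15}\le\tfrac12-\alpha_n\le2^{-\lfloor n/9\rfloor^2}.$$

Every exponent permitted by Theorem 3(c) also occurs.

**Theorem 6.** *For every rational $\alpha\in(0,1/2)$, there is a simple family throughout which CI holds and for which $\mathfrak R_T(\mathcal F)=\Theta(T^\alpha)$.*

By the first example in Section 2.2, neither Theorem 4 nor Theorem 6 has a counterpart with $R\succ0$ and invertible $A$.

**Verifying CI.** For MVC with an unrestricted state matrix and $\operatorname{rank}[A\ B]=n$, Vignola et al. (2026) reduce CI to a condition on the range of $B$. Unless $\mathrm P=\mathrm{NP}$, no efficiently checkable criterion covers all affine families.

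**Theorem 7.** *Consider simple families specified by rational coefficients.*

*(a) Deciding whether CI holds throughout the family is coNP-hard.*

*(b) Fix a rational $\alpha\in(0,1/2)$. Distinguishing $\mathfrak R_T=\Theta(T^\alpha)$ from $\mathfrak R_T=O(\log T)$ is NP-hard, even under the promise that CI holds throughout.*

Theorems 6 and 7 are proved in Appendix C.3.

**Dependence on the supplied singular value.** The algorithm of Vignola et al. (2026) is given a lower bound $\mu_-$ on the smallest nonzero singular value of $D_\theta$, and its guarantee scales as $\mu_-^{-2}\log^2T$. The power of $\mu_-$ cannot be lowered, even when CI holds throughout. For each $\gamma<2$, a family from Theorem 6 admits no bound of the form $C\mu_-^{-\gamma}\operatorname{polylog}T$ (Appendix C.3).

**Shape of the parameter set.** A polynomial improvement over $\sqrt T$ requires some restriction on the shape of $\mathcal F$. Appendix C.3 gives a compact convex set throughout which CI holds and on which $\mathfrak R_T=\Omega(\sqrt T/\log T)$.

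## 4 Minimum Variance Control

Take $m=1$, $Q=I$ and $R=0$. Fix an integer $k\ge1$ and a compact set $\Xi$, and let $\theta=(\xi,b)\in\Xi\times[\frac12,2]$. The state consists of a shift register $y_0,\dots,y_k$, a scalar $v$, and a vector $r$ that the input does not affect. Omitting the noise, the dynamics are
$$\begin{aligned}
y_0^+&=bu-\kappa\beta(\xi)v-\chi(\xi)r,&\qquad v^+&=\tfrac12v+\beta(\xi)u,\\
y_j^+&=y_{j-1}+\mathbf e_j^\top W(\xi)r\quad(1\le j\le k),&r^+&=H(\xi)r,
\end{aligned}\tag{2}$$
where $\kappa=2/(3(k+1))$. The scalar $\beta$, the row vector $\chi$ and the matrices $W,H$ are affine in $\xi$. Define
$$f(\xi)=\sum_{j=1}^k\omega_j\,\mathbf e_j^\top W(\xi)H(\xi)^j-\chi(\xi),\qquad\omega_j=\frac{k+1-j}{k+1}.\tag{3}$$

**Proposition 8.** *Suppose that $\xi\mapsto(H,W)$ is injective. Suppose also that, on $\Xi$, $|\beta|\le1$ and $H$ is invertible with spectral radius at most $1/2$. Then (2) is a family with $K_0=0$, and:*

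*(a) CI holds throughout if and only if every zero of $f$ in $\Xi$ is a zero of $\beta$.*

*(b) If $\ell\ge1$ and $|\beta|^\ell\lesssim\|f\|$ on $\Xi$, then CI holds with order $\ell$.*

*(c) For all $T\ge2$ and all $\xi\in\Xi$ with $\beta(\xi)\ne0$,*
$$\mathfrak R_T\ge c\min\Big\{|\beta(\xi)|\sqrt T,\ \frac{\beta(\xi)^2}{\|f(\xi)\|^2}\Big\}-C.$$

*(d) Replacing $u$ by $u+y_k$ in (2) makes the state matrix invertible. It does not affect CI, its order, or $\mathfrak R_T$.*

Here and below, a positive number divided by zero is $+\infty$. The proof is in Appendix C.2. By (d), each box $\Xi$ yields a simple family. Taking $\epsilon=T^{-1/(4\ell-2)}$ in (c) gives, for $\ell>1$,
$$\begin{gathered}\text{if for each small }\epsilon>0\text{ some }\xi\in\Xi\text{ has }\beta=\epsilon\text{ and }\|f\|\lesssim\epsilon^\ell,\\ \text{then }\mathfrak R_T=\Omega(T^{\alpha(\ell)}).\end{gathered}\tag{4}$$

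The construction is built around the range condition of Vignola et al. (2026). When $\beta=0$, changing $b$ only rescales $B$, so this change is harmless whenever it is invisible. When $\beta\ne0$, it rotates the range of $B$ at a rate of order $|\beta|$. The map $f$ separately sets how well this rotation can be observed.

### 4.1 Two-State Case Study

The same mechanism appears in a small controllable system. Let $Q=I$, $R=0$ and
$$A=\begin{bmatrix}0&1\\-b&-a\end{bmatrix},\qquad B=\begin{bmatrix}a\\b\end{bmatrix},\qquad|a|\le\tfrac12,\quad\tfrac12\le b\le2.\tag{5}$$

**Proposition 9.** *The family (5) is simple, with $K_0=[1\ \ 0]$. CI holds throughout it, and $\mathfrak R_T=\Theta(T^{1/3})$.*

Under the gain $K_0$, the parameter $b$ cancels from the closed loop. At $b=1$, this gain is optimal up to an error of order $a^2$. Changing $b$ by $t$ therefore moves the optimal gain by about $at$, but the observed closed loop by only $a^2t$. For $a=t=T^{-1/6}$, passive data cannot reliably detect the change. Ignoring it costs $Ta^2t^2=T^{1/3}$, and probing for it costs $t^{-2}=T^{1/3}$.

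The two systems used in the proof converge to $(a,b)=(0,1)$, so the lower bound holds on every fixed neighborhood of that point. Hence the fixed-neighborhood guarantee of Liu (2026a, Corollary 3) does not extend to $R=0$.

For $R=0$, both dimensions are minimal. If $n=1$, then $L=0$, so $M_\theta=0$ and the order is 1. If $p=1$ and CI holds throughout, there are two cases. Either $D_\theta$ never vanishes, and the order is 1. Or $D_\theta=M_\theta=0$ at some point, and Lemma 10 shows that the optimal gain is constant.

## 5 Conclusion

Singular input penalties enlarge the set of systems that satisfy CI, but the resulting polylogarithmic guarantee need not be uniform. For families on a box satisfying Assumption 1 with $m\le n$, CI at every point improves the worst-case exponent $1/2$ by $2^{-\Theta(n^2)}$. Uniform logarithmic regret follows from the stronger condition $\mathcal H_\theta\preceq C\mathcal I_\theta$.

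The constants multiplying $n^2$ in Corollary 5 remain far apart. Our large examples also contain stable uncontrollable modes, and we have not determined whether controllable families can be equally hard.

## References

- S. Basu and A. Mohammad-Nezhad. Improved effective Łojasiewicz inequality and applications. *Forum of Mathematics, Sigma*, 2024. Numbering follows arXiv:2211.10034.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1973.
- A. Cassel, A. Cohen and T. Koren. Logarithmic regret for learning linear quadratic regulators efficiently. *ICML*, 2020.
- B. Han, V. Kostina and B. Hassibi. Quantized online LQR. arXiv:2604.11930, 2026.
- R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
- Z. Liu. Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026a.
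- Z. Liu. Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739, 2026b.
- M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 2013.
- M. Simchowitz and D. J. Foster. Naive exploration is optimal for online LQR. *ICML*, 2020.
- V. Strassen. Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik*, 1987.
- L. Vignola, M. Zeilinger and B. D. Lee. Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927, 2026.
- I. Ziemann and H. Sandberg. On uninformative optimal policies in adaptive LQR with unknown B-matrix. *L4DC*, 2021.

## Appendix A. Technical Lemmas

By compactness, $P$, $S$, their inverses and $K$ are bounded on $\mathcal F$. The powers of $A+BK_0$ decay at a uniform geometric rate. Fix $\gamma\in(0,1)$ with $Q\succeq\gamma P$ on $\mathcal F$. Then (1) gives $L^\top PL\preceq(1-\gamma)P$, so the powers of $L$ also decay uniformly. Equation (1) further gives
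$$P=Q+A^\top PL=Q+L^\top PA.\tag{6}$$

Put $\Lambda_t=(u_t-Kx_t)^\top S(u_t-Kx_t)$ and $V_t=\mathbb E[x_t^\top Px_t]$. Whenever $x_t$ and $u_t$ are square integrable, completing the square yields
$$\mathbb E[c_t]=J+\mathbb E[\Lambda_t]+V_t-V_{t+1}.\tag{7}$$

### A.1 Comparing Two Systems

For $\theta,\theta'\in\mathcal F$, a prime marks a quantity at $\theta'$, and $\Delta$ marks its difference from the same quantity at $\theta$. Put $E=D_\theta(\theta'-\theta)$, $M=M_\theta(\theta'-\theta)$, and
$$g=\|\Delta K\|,\qquad d=\|E\|,\qquad e=\|[\Delta A\ \Delta B]\|\asymp\|\theta'-\theta\|.$$

**Lemma 10.** *Uniformly over pairs, $d+g\asymp d+\|M\|$. In particular, $d+g\lesssim e$.*

*Proof.* We have $A'=L+E-B'K$ and $A=L'-E-\Delta B\,\Delta K-BK'$. The second equation in (1), applied at each system, gives
$$\begin{aligned}
A'^\top P'L'&=(L+E)^\top P'L'+K^\top RK',\\
L^\top PA&=L^\top P(L'-E)-M^\top\Delta K+K^\top RK'.
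\end{aligned}$$
Subtracting and using (6), we get
$$\Delta P=L^\top\Delta P\,L'+E^\top P'L'+L^\top PE+M^\top\Delta K.\tag{8}$$
Iterating (8) shows that $\|\Delta P\|\lesssim d+g\|M\|$. Next,
$$S'\Delta K=-RK-B'^\top P'(L+E)=-M-B'^\top\Delta P\,L-B'^\top P'E.\tag{9}$$
Hence $\|S'\Delta K+M\|\lesssim d+g\|M\|$. Since $g$ is bounded, this gives $g\lesssim d+\|M\|$. Since $\|M\|$ is bounded, it also gives $\|M\|\lesssim d+g$. ∎

*Proof of Lemma 2.* Let $\Sigma=\sum_{j\ge0}L^j(L^j)^\top$. Vignola et al. (2026, Appendix B) show that
$$h^\top\mathcal I_\theta h=\|(D_\theta h)\Sigma^{1/2}\|^2,\qquad h^\top\mathcal H_\theta h=2\|S^{1/2}\,\mathrm dK[h]\,\Sigma^{1/2}\|^2.$$
These quantities are comparable to $\|D_\theta h\|^2$ and $\|\mathrm dK[h]\|^2$, respectively.

The identities (8) and (9) hold for all $\theta'$ near $\theta$. Differentiating them at $\theta'=\theta$ gives $\|\mathrm dP[h]\|\lesssim\|D_\theta h\|$, and then
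$$\|S\,\mathrm dK[h]+M_\theta h\|\lesssim\|D_\theta h\|.$$
Both assertions follow, because $\|D_\theta h\|^\ell\lesssim\|D_\theta h\|$ for unit $h$. ∎

### A.2 Zero Input Penalty

**Lemma 11.** *Consider a family with $R=0$.*

*(a) For a fixed matrix $\Phi$, replacing $A$ by $A+B\Phi$ and $K_0$ by $K_0-\Phi$ gives a family with the same $D_\theta$, $M_\theta$ and $\mathfrak R_T$.*

*(b) If $\operatorname{rank}[A\ B]=n$ on $\mathcal F$, then $\|M_\theta h\|\asymp\|\Pi^\perp\Delta B_h\|$, where $\Pi^\perp$ is the orthogonal projection onto $\operatorname{range}(B)^\perp$.*

*(c) If $K_0=0$, put $\bar P=\sum_{j\ge0}(A^j)^\top QA^j$ and $G=B^\top\bar PA$. Then $\|K\|\asymp\|G\|$.*

*Proof.* (a) The map $u\mapsto u-\Phi x$ is a bijection of policies that preserves states and costs. It leaves $P$ and $L$ unchanged and replaces $K$ by $K-\Phi$. Substituting into the definitions of $D_\theta$ and $M_\theta$ proves the claim.

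(b) The matrix $Z=I-BS^{-1}B^\top P$ is a projection with kernel $\operatorname{range}(B)$, and $Z[A\ B]=[L\ 0]$. Thus $L$ has rank $n-m$. Since $L^\top PB=0$, the kernel of $L^\top P$ is exactly $\operatorname{range}(B)$. The rank of $L^\top P$ is constant on the compact set $\mathcal F$, so its nonzero singular values are bounded away from zero.

(c) By (6) and $A=L-BK$,
$$\bar P-P=L^\top(\bar P-P)A-K^\top G.$$
Iterating gives $\|\bar P-P\|\lesssim\|K\|\|G\|$. Since $SK+G=B^\top(\bar P-P)A$, we obtain $\|SK+G\|\lesssim\|K\|\|G\|$. Both $K$ and $G$ are bounded, which gives the two inequalities. ∎

## Appendix B. Proof of the Regret Upper Bound

**Proposition 12** (cf. Liu, 2026b, Proposition 6). *Let $\rho\in[1,2]$, and suppose that all pairs in $\mathcal F$ satisfy*
$$g^\rho\le C_1(d+eg).\tag{10}$$
*For suitable $\varepsilon$ and $C_w$, the worst-case expected regret of Algorithm 1 is $O(\log T)$ if $\rho=1$, and $O(T^{1-1/\rho})$ if $\rho>1$.*

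*Proof.* Choose $\varepsilon\le1/(12C_1)$ so small that $e\le2\varepsilon$ implies
$$(A+BK')^\top P(A+BK')\preceq(1-\gamma/2)P.\tag{11}$$
This is possible because $g\lesssim e$. Let $\theta$ be the true parameter.

*One block.* Consider a block whose constraint set contains $\theta$. Write $z_t=(x_t,\eta_t)=\bar z_t+\nu_t$, where
$$\bar z_t=(Ax_{t-1}+Bu_{t-1},\,0),\qquad\nu_t=(w_{t-1},\eta_t).$$
Define two averages of martingale differences,
$$Z_1=\frac1N\sum_tw_tz_t^\top,\qquad Z_2=\frac1N\sum_t\big(\nu_t\nu_t^\top-I+\bar z_t\nu_t^\top+\nu_t\bar z_t^\top\big),$$
and put $\zeta=\|Z_1\|+\|Z_2\|$. Then $N^{-1}\sum_tz_tz_t^\top\succeq I+Z_2$.

Let $\theta'$ be the output of the block, and put $\Gamma=[\Delta A+\Delta B\hat K\ \ \ s\Delta B]$. The residuals at $\theta'$ are $w_t-\Gamma z_t$. Comparing the objective at $\theta'$ and at $\theta$ gives $N^{-1}\sum_t\|\Gamma z_t\|^2\le2\|\Gamma\|\|Z_1\|$. Therefore
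$$\|\Gamma\|^2\le2\|\Gamma\|\|Z_1\|+\|\Gamma\|^2\|Z_2\|.$$
As $\Gamma$ is bounded, $\|\Gamma\|\lesssim\zeta$. Since $s\le1$, the pair $(\theta,\theta')$ satisfies
$$e\lesssim\zeta/s,\qquad d\le C\zeta+e\|\hat K-K\|.\tag{12}$$

*Warm-up.* In the first block, each entry of $NZ_1$ and $NZ_2$ is a centered quadratic form in $O(N)$ independent standard Gaussians. Its matrix has operator norm $O(1)$, because the states are a convolution of the noise with a uniformly summable kernel. Its squared Frobenius norm is therefore $O(N)$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives $\mathbb P(\zeta>\delta)\le Ce^{-c_\delta N}$ for each fixed $\delta>0$. By (12), a large enough $C_w$ ensures that $\mathbb P(\theta\notin\mathcal S)\lesssim T^{-6}$.

*An auxiliary process.* Run the algorithm on the same noise, with two changes. It never falls back, and if $\theta\notin\mathcal S$, it replaces $(\hat\theta_0,\mathcal S)$ by $(\theta,\{\theta\})$. Every gain used after the warm-up then satisfies (11), so $\sup_t\|x_t\|_{L^q}\le C_q$ for each $q<\infty$.

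For $q\ge2$, martingale differences $X_t$ satisfy $\|\sum_tX_t\|_{L^q}^2\le C_q\sum_t\|X_t\|_{L^q}^2$ (Burkholder, 1973). In block $i$, this gives
$$\|\zeta_i\|_{L^q}\le C_q2^{-i/2}=C_qs_i^\rho.\tag{13}$$

Put $g_i=\|K(\hat\theta_i)-K\|$, and let $e$ refer to the pair $(\theta,\hat\theta_{i+1})$. If $g_{i+1}>g_i/2$, then (10) and (12) give
$$g_{i+1}^\rho\le C\zeta_i+3C_1e\,g_{i+1}.$$
For $\rho=1$, we have $3C_1e\le1/2$, so $g_{i+1}\lesssim\zeta_i$. For $\rho>1$, one of the two terms on the right is at least half of the left side, so
$$g_{i+1}\lesssim\zeta_i^{1/\rho}+(\zeta_i/s_i)^{1/(\rho-1)}.$$
In both cases, (13) yields
$$\|g_{i+1}\|_{L^4}\le\tfrac12\|g_i\|_{L^4}+Cs_i.$$
Since $s_{i+1}\ge s_i/\sqrt2$, induction gives $\|g_i\|_{L^4}\lesssim s_i$. By Cauchy–Schwarz, $\mathbb E[\Lambda_t]\lesssim s_i^2$ during block $i$. The auxiliary process thus satisfies
$$\sum_{t\le T}\mathbb E[\Lambda_t]\lesssim\log T+\sum_{i:\,2^i\le T}2^{i(1-1/\rho)},$$
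which is the claimed rate.

*The actual process.* The two processes agree through round $T$ unless $\theta\notin\mathcal S$ or some auxiliary state has norm above $T$. By Markov's inequality with $q=7$, this exceptional event has probability $O(T^{-6})$.

The fallback rule and the stability of $A+BK_0$ give, on every path,
$$\max_{t\le T}\big(\|x_t\|+\|u_t\|\big)\lesssim T+\sum_{t\le T}\big(\|w_t\|+\|\eta_t\|\big).$$
Hence $\|\sum_{t\le T}\Lambda_t\|_{L^2}\lesssim T^3$, and by Cauchy–Schwarz the exceptional event contributes $O(1)$. Finally, summing (7) gives $\mathbb E[R_T]\le\sum_{t\le T}\mathbb E[\Lambda_t]$. ∎

*Proof of Theorem 3(a).* Write $\theta'-\theta=th$ with $\|h\|=1$, so that $t\asymp e$ and $d=t\|D_\theta h\|$. Lemmas 2 and 10 give $g\lesssim t\|D_\theta h\|^{1/\ell}$, that is, $g^\ell\lesssim e^{\ell-1}d$. Multiplying by $g^{\ell-1}$, we obtain
$$g^{2\ell-1}\lesssim(eg)^{\ell-1}d\le(d+eg)^\ell.$$
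This is (10) with $\rho=2-1/\ell$, and $1-1/\rho=\alpha(\ell)$. ∎

*Proof of Theorem 3(b).* We use Theorem 1 of Basu and Mohammad-Nezhad (2024) in the following form. Let $\mathcal A\subset\mathbb R^N$ be compact and described by a quantifier-free formula in polynomials of degree at most $d_0\ge2$. Let $\phi,\psi$ be polynomials of degree at most $d_0$ such that $\psi$ vanishes at every zero of $\phi$ in $\mathcal A$. Then $|\psi|^\ell\le C|\phi|$ on $\mathcal A$ for some $\ell\le(8d_0)^{2(N+7)}$, and hence for every larger $\ell$.

Let $\mathcal A$ consist of the tuples $(\theta,h,U,K)$ such that $\theta\in\mathcal F$, $\|h\|=1$, $U\in\mathbb R^{n\times n}$, and (1) holds with $P=U^\top U$ and $L=A(\theta)+B(\theta)K$. These equations have degree at most 6. They force $P\succeq Q$, and they make $P$ a solution of the Riccati equation with gain $K$. By uniqueness, $P=P(\theta)$ and $K=K(\theta)$. Thus $\mathcal A$ is compact, and it contains a tuple for each $(\theta,h)$.

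Take $\phi=\|\Delta A_h+\Delta B_hK\|^2$ and $\psi=\|\Delta B_h^\top PL\|^2$, which have degrees at most 4 and 10. By Lemma 2, CI gives the required inclusion of zero sets. Injectivity of the parametrization gives $p\le n(n+m)$, so
$$N=2p+n^2+nm\le3n(n+m).$$
The cited theorem and Lemma 2 give the stated order. ∎

## Appendix C. Proofs of the Regret Lower Bounds

### C.1 Testing Two Systems

**Proposition 13.** *Let $T\ge2$.*

*(a) For any pair $\theta,\theta'\in\mathcal F$ with $g>0$, every policy has expected regret at least*
$$c\min\{Tg^2,\ g^2/d^2,\ e^{-2}\}-C$$
*at one of the two systems.*

*(b) Fix $t_0>0$. Suppose that $\|h\|=1$, that $M_\theta h\ne0$, and that $\theta+th\in\mathcal F$ for $0\le t\le t_0$. Then every policy has expected regret at least*
$$c\min\Big\{\|M_\theta h\|\sqrt T,\ \frac{\|M_\theta h\|^2}{\|D_\theta h\|^2}\Big\}-C$$
*at some point of this segment. The constants depend only on the family and $t_0$.*

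*Proof.* (a) Let $\bar R$ be the larger of the two expected regrets, which we may assume finite. Under either system, $x_t$ is square integrable for $t\le T$. So are $R^{1/2}u_t$ and $Bu_t$ for $t<T$, and hence so is $u_t$, by the kernel condition.

We remove the terminal term in (7) with geometric weights, which also appear in Han et al. (2026, Appendix A). Put $\lambda_t=1-(1-\gamma)^{T-t}$, so that $\lambda_T=0$ and $\lambda_{t-1}=\lambda_t+\gamma(1-\lambda_t)$. Give weight $\lambda_t$ to (7) and weight $1-\lambda_t$ to the inequality $\mathbb E[c_t]\ge\gamma V_t$. In the sum over $t$, all terms $V_t$ cancel, leaving
$$\mathbb E[R_T]\ge\gamma\sum_{t<T}\mathbb E[\Lambda_t]-J/\gamma.$$
For a large constant $C_2$, the number $\mathcal E=C_2(\bar R+C_2)$ is therefore at least 1 and satisfies
$$\sum_{t<T}\mathbb E_\theta\|u_t-Kx_t\|^2\le\mathcal E,\qquad\sum_{t<T}\mathbb E_{\theta'}\|u_t-K'x_t\|^2\le\mathcal E.$$

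Let $N\le T-1$. Under $\theta$, we have $x_{t+1}=Lx_t+B(u_t-Kx_t)+w_t$, so $\sum_{t\le N}\mathbb E_\theta\|x_t\|^2\lesssim N+\mathcal E$. By the chain rule, the Kullback–Leibler divergence between the two laws of $(x_t,u_t)_{t\le N}$ equals
$$\tfrac12\sum_{t<N}\mathbb E_\theta\|Ex_t+\Delta B(u_t-Kx_t)\|^2\le C_3(Nd^2+e^2\mathcal E),$$
where we used $d\lesssim e$.

If $C_3e^2\mathcal E\ge1/9$, then $\mathcal E\gtrsim e^{-2}$ and we are done. Otherwise, take $N=\min\{T-1,\lfloor1/(9C_3d^2)\rfloor\}$. Pinsker's inequality then bounds the total variation distance by $1/3$.

Let $\sigma\asymp g$ be the largest singular value of $\Delta K$, with unit right singular vector $z$. For $2\le t\le N$, the variable $z^\top x_t$ has density at most $(2\pi)^{-1/2}$. Hence $\mathbb P_\theta(|z^\top x_t|\ge2/5)\ge2/3$. On this event, $u_t$ is at distance at least $\sigma/5$ from $Kx_t$ or from $K'x_t$. It follows that
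$$\mathbb P_\theta\big(\|u_t-Kx_t\|\ge\sigma/5\big)+\mathbb P_{\theta'}\big(\|u_t-K'x_t\|\ge\sigma/5\big)\ge\tfrac13.$$
Summing over $t$ gives $2\mathcal E\ge(N-1)\sigma^2/75$, which also holds when $N\le1$. Since $g$ is bounded and $\mathcal E\ge1$, we conclude that $\mathcal E\gtrsim g^2\min\{T,d^{-2}\}$.

(b) Put $\mu=\|M_\theta h\|$, $\delta=\|D_\theta h\|$ and $t=(\mu\sqrt T)^{-1/2}$. Fix a large constant $C_4$. If $t>t_0$ or $\mu\le C_4\delta$, the minimum in the statement is bounded. The claim then follows from $\mathbb E[R_T]\ge-J/\gamma$.

Otherwise, take $\theta'=\theta+th$. Then $d=t\delta$ and $e\asymp t$, and Lemma 10 gives $g\gtrsim t\mu$. Part (a) gives the bound. ∎

*Proof of Theorem 3(c).* We follow the argument of Liu (2026b). If $K$ is constant on $\mathcal F$, then (10) holds with $\rho=1$. Otherwise, for $0<\tau\le\max g$, let $\varphi(\tau)$ be the minimum of $d+eg$ over pairs with $g\ge\tau$.

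The function $\varphi$ is semialgebraic, bounded and nondecreasing, and $\varphi(\tau)\gtrsim\tau^2$ by Lemma 10. A semialgebraic function has a Puiseux expansion at $0^+$ (Bochnak et al., 1998). Hence $\varphi(\tau)\asymp\tau^\rho$ for a rational $\rho\in[0,2]$. Thus (10) holds with exponent $\max\{1,\rho\}$, and Proposition 12 applies.

If $\rho>1$, apply Proposition 13(a) to a minimizing pair at $\tau=T^{-1/(2\rho)}$. This pair has $d+eg\lesssim T^{-1/2}$. All three terms in the minimum are therefore $\gtrsim Tg^2\ge T^{1-1/\rho}$, which matches the upper bound. Parts (a) and (b) of Theorem 3 exclude $\rho=2$. ∎

### C.2 Families with One Hard Direction

**Lemma 14.** *Consider a family with $m=1$, $R=0$, $K_0=0$ and $\theta=(\xi,b)\in\Xi\times[\frac12,2]$. Suppose that:*

- *$A$ does not depend on $b$, and $\operatorname{rank}[A\ B]=n$;*
- *$B=b\,\mathbf e+\beta(\xi)\,\mathbf e'$ for distinct coordinate vectors $\mathbf e,\mathbf e'$;*
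- *$\|D_\theta h\|\gtrsim\|h_\xi\|$ for all $h=(h_\xi,h_b)$.*

*With $G$ as in Lemma 11(c), the following hold.*

*(a) CI fails at $\theta$ exactly when $G=0$ and $\beta\ne0$.*

*(b) If $\ell\ge1$ and $|\beta|^\ell\lesssim\|G\|$, then CI holds with order $\ell$.*

*(c) At each $\theta$ with $b\le3/2$ and $\beta\ne0$, we have $\mathfrak R_T\ge c\min\{|\beta|\sqrt T,\ \beta^2/\|G\|^2\}-C$.*

*Proof.* Let $h^\circ=(0,1)$ be the direction of $b$. Then $D_\theta h^\circ=\mathbf eK$, and the distance from $\mathbf e$ to $\operatorname{range}(B)$ is $|\beta|/\sqrt{b^2+\beta^2}$. Lemma 11 gives
$$\|D_\theta h^\circ\|\asymp\|G\|,\qquad\|M_\theta h^\circ\|\asymp|\beta|.$$
Part (c) follows from Proposition 13(b) with $t_0=1/2$. Moreover, $\|D_\theta(h_\xi,0)\|\lesssim\|h_\xi\|\lesssim\|D_\theta h\|$, so
$$\|D_\theta h\|\asymp\|h_\xi\|+|h_b|\,\|G\|,\qquad\|M_\theta h\|\lesssim\|h_\xi\|+|h_b|\,|\beta|.\tag{14}$$
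Parts (a) and (b) now follow from Lemma 2. ∎

*Proof of Proposition 8.* The state matrix of (2) is block triangular. Its eigenvalues are $0$, $1/2$ and those of $H$. Also $B\ne0$, so Assumption 1 holds with $K_0=0$.

After the substitution in (d), a vector in the kernel of the state matrix has $r=0$, and then $y_0=\dots=y_{k-1}=0$. It also satisfies $by_k-\kappa\beta v=0$ and $\beta y_k+v/2=0$. These two equations have determinant $b/2+\kappa\beta^2>0$, so the vector is zero. Together with Lemma 11(a), this proves (d). It also shows that $\operatorname{rank}[A\ B]=n$.

The rows of $y_1,\dots,y_k$ and $r$ contain no input. Hence $D_\theta h$ contains the variations of $W$ and $H$ as blocks, and $\|D_\theta h\|\gtrsim\|h_\xi\|$. So Lemma 14 applies, and it remains to compute $G$.

Consider noise-free trajectories starting from $x_0$. For $t\ge0$ and $0\le j\le k$,
$$y_{j,\,t+1+j}=y_{0,\,t+1}+\sum_{i=1}^j\mathbf e_i^\top WH^ir_t.$$
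By (3), the mean of these $k+1$ numbers is
$$q_t=bu_t-\kappa\beta v_t+fr_t.$$
Their deviations from the mean do not depend on the inputs. Neither do the vectors $r_t$, nor the entries $y_{j,s}$ with $s\le j$. Up to a term independent of the inputs, the total cost is therefore
$$\sum_{t\ge0}\big((k+1)q_t^2+v_t^2\big).$$

By the definition of $\bar P$, the number $Gx_0$ is half the derivative of this cost in $u_0$, taken at zero input. At zero input, $v_t=2^{-t}v_0$ and $q_t=-\kappa\beta2^{-t}v_0+fH^tr_0$. The derivative of $q_0$ is $b$. For $t\ge1$, the derivatives of $v_t$ and $q_t$ are $\beta2^{1-t}$ and $-\kappa\beta^22^{1-t}$. Using $(k+1)\kappa=\sum_{t\ge1}2^{1-2t}=2/3$, we find
$$Gx_0=\tfrac23\beta\,(b_0-b)\,v_0+f\Psi r_0,$$
where
$$b_0=1+\tfrac23\kappa\beta^2\in[1,\tfrac{11}9],\qquad\Psi=(k+1)bI-\tfrac23\beta^2H(I-H/2)^{-1}.$$
The eigenvalues of $H(I-H/2)^{-1}$ have modulus at most $2/3$, and $(k+1)b\ge1$. So $\Psi$ is invertible, and its inverse is bounded by compactness. Consequently,
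$$\|G\|\asymp|\beta|\,|b-b_0|+\|f\|.\tag{15}$$
Parts (a)–(c) follow from Lemma 14, where for (c) we take $b=b_0$. ∎

*Proof of Proposition 9.* We have $\det A=b>0$. By Lemma 11(a), we may work with
$$\tilde A=A+B[1\ \ 0]=\begin{bmatrix}a&1\\0&-a\end{bmatrix},$$
which is stable and independent of $b$. Let $K$ be the optimal gain of $(\tilde A,B)$, and take $\xi=\beta=a$.

The first row of $D_\theta h$ is $h_\xi([1\ \ 0]+K)$. If $K=-[1\ \ 0]$, then $L=A$ would be invertible, contradicting $B^\top PL=0$. By compactness, $\|D_\theta h\|\gtrsim|h_\xi|$, so Lemma 14 applies.

Since $\tilde A^2=a^2I$, we have $\bar P=(I+\tilde A^\top\tilde A)/(1-a^4)$. Hence
$$G=\frac{B^\top(\tilde A+a^2\tilde A^\top)}{1-a^4}=\frac{\big[\,a^2(1+a^2+b)\quad a(1-b-a^2b)\,\big]}{1-a^4}.$$
Thus $\|G\|\ge a^2$ everywhere. So CI holds with order 2, and Theorem 3(a) gives $O(T^{1/3})$. At $b=1$, we have $\|G\|\lesssim a^2$. Lemma 14(c) with $a=T^{-1/6}$ gives $\Omega(T^{1/3})$. ∎

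### C.3 Rational Exponents and Hardness

**Lemma 15.** *Let $F(\xi)$ be a row vector of polynomials of degree at most two. There are $H,W,\chi$ satisfying the hypotheses of Proposition 8, with $k=1$, such that $f=[0\ \ F]$. For rational coefficients, they can be computed in polynomial time.*

*Proof.* Write $F=XY$, where $X=[1\ \ \xi^\top]$ and $Y$ is affine in $\xi$. Take
$$H=\begin{bmatrix}I/2&Y\\0&I/2\end{bmatrix},\qquad W=[2X\ \ 0],\qquad\chi=[X/2\ \ 0].$$
All eigenvalues of $H$ equal $1/2$, the map $\xi\mapsto W$ is injective, and $f=\frac12WH-\chi=[0\ \ XY]$. ∎

*Proof of Theorem 6.* Write $\ell=(1-\alpha)/(1-2\alpha)=i/j$ with integers $i>j\ge1$, so that $\alpha(\ell)=\alpha$. Let $\Xi=[-1,1]^{i-1}$, with the convention $\xi_i=0$. Apply Lemma 15 with
$$F_s=\xi_1\xi_s-\xi_{s+1}\quad(1\le s<i),\qquad\beta=\xi_j.$$

Since $|\xi_{s+1}-\xi_1^{s+1}|\le|F_s|+|\xi_s-\xi_1^s|$, we have $|\xi_s-\xi_1^s|\lesssim\|F\|$ for all $s\le i$. The case $s=i$ gives $|\xi_1|^i\lesssim\|F\|$. The case $s=j$ then gives $|\beta|\lesssim\|F\|^{j/i}$. So CI holds with order $\ell$, and Theorem 3(a) gives $O(T^\alpha)$.

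At the point $\xi_s=\epsilon^{s/j}$, $1\le s<i$, we have $\beta=\epsilon$ and $\|F\|=\epsilon^\ell$. The lower bound follows from (4). ∎

*Proof of Theorem 7.* We reduce from the NP-complete problem PARTITION (Karp, 1972). Given integers $a_1,\dots,a_N$, put
$$F^\circ(\zeta)=\Big(\zeta_1^2-1,\ \dots,\ \zeta_N^2-1,\ \sum_sa_s\zeta_s\Big),\qquad\zeta\in[-1,1]^N.$$
This map has a zero exactly when the instance has a solution.

(a) Apply Lemma 15 to $F^\circ$, with $\beta\equiv1$. By Proposition 8(a), CI holds throughout exactly when there is no solution.

(b) Take $F$ and $\beta$ from the proof of Theorem 6. Apply Lemma 15 to $(F(\xi),F^\circ(\zeta))$ on the product box. CI always holds with order $\ell$. If there is a solution, fix $\zeta$ at a zero of $F^\circ$ in (4), which gives $\mathfrak R_T=\Theta(T^\alpha)$. If there is none, $\|f\|$ is bounded away from zero. The order is then 1, and $\mathfrak R_T=O(\log T)$. ∎

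*The supplied singular value.* In the proof of Theorem 6, the two systems tested at horizon $T$ share a value of $\xi$. At this value $\|f\|=\epsilon^\ell$, where $\epsilon=T^{-1/(4\ell-2)}$. By (14) and (15), both systems satisfy $\sigma_{\min}(D_\theta)\ge\mu_-$ for some $\mu_-\asymp\epsilon^\ell$.

Proposition 13 applies to every policy, including one that is told $\mu_-$. It gives regret $\gtrsim\epsilon^{2-2\ell}\asymp\mu_-^{-2+2/\ell}$, while $\log T\asymp\log(1/\mu_-)$. Taking $\ell$ large proves the claim in Section 3.2.

*A convex parameter set.* Let
$$\Xi=\{\xi\in\mathbb R^2:\ 0\le\xi_1\le\tfrac12,\ \exp(-1/\xi_1)\le\xi_2\le1\},$$
where the exponential is $0$ at $\xi_1=0$. This set is compact and convex. Apply Lemma 15 with $F=\xi_2$ and $\beta=\xi_1$. CI holds throughout by Proposition 8(a). Part (c) at $\xi=(1/\log T,\,1/T)$ gives $\mathfrak R_T=\Omega(\sqrt T/\log T)$.

### C.4 Proof of Theorem 4

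Lemma 15 spends at least one state on each quadratic equation. The next two lemmas fit $k^2$ equations into $O(k)$ states.

**Lemma 16.** *Let $k\ge1$, $N=k^2$ and $\Xi=[-\frac1{4k},\frac1{4k}]^N$. There are affine maps $U(\xi)\in\mathbb R^{k\times(3k-1)}$ and $V(\xi)\in\mathbb R^{(3k-1)\times k}$, with $\xi\mapsto V$ injective, whose product $F=UV$ satisfies:*

*(a) $|\xi_1|^{2^N}\lesssim\|F(\xi)\|$ on $\Xi$;*

*(b) for each small $\epsilon>0$, some $\xi\in\Xi$ has $\xi_1=\epsilon$ and $\|F(\xi)\|\lesssim\epsilon^{2^N}$.*

*Proof.* Identify the indices $t=1,\dots,N$ with the pairs $(i,j)\in\{1,\dots,k\}^2$ in lexicographic order. Coordinates with an index outside these ranges are zero. For $|l|\le k-1$, put
$$X_{il}=\xi_{i,\,i-l},\qquad Y_{lj}=\xi_{j+l,\,j}.$$
Let $Z$ be the $k\times k$ matrix with entries $Z_t=\xi_{t+1}$. Take $U=[X\ \ {-I}]$ and $V=[Y;\,Z]$, so that $F=XY-Z$. Every coordinate of $\xi$ appears in $Y$, so $\xi\mapsto V$ is injective.

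Substituting $l=i-j+s$ gives
$$(XY)_{ij}=\xi_{ij}^2+\sum_{s\ne0}\xi_{i,\,j-s}\,\xi_{i+s,\,j}.$$
The sum has at most $k-1$ nonzero terms. Each has a factor whose index comes after $(i,j)$: the second factor if $s>0$, and the first if $s<0$. The other factor has modulus at most $1/(4k)$. Writing $\bar\xi_t=\max_{s\ge t}|\xi_s|$, with $\bar\xi_{N+1}=0$, we obtain
$$|F_t-\xi_t^2+\xi_{t+1}|\le\tfrac14\bar\xi_{t+1}\qquad(1\le t\le N).\tag{16}$$

(a) By (16), $\xi_t^2\le\|F\|+\frac54\bar\xi_{t+1}$. Since $\bar\xi_{t+1}\le1$, the same bound holds for $\bar\xi_t^2$. Backward induction gives $\bar\xi_t^{\,2^{N+1-t}}\lesssim\|F\|$, and the case $t=1$ is the claim.

(b) At the origin, the Jacobian of $(F_1,\dots,F_{N-1})$ with respect to $(\xi_2,\dots,\xi_N)$ is $-I$. The implicit function theorem gives a curve with $\xi_1=\epsilon$, $\bar\xi_1\lesssim\epsilon$ and $F_1=\dots=F_{N-1}=0$.

On this curve, (16) gives $|\xi_{s+1}|\le\bar\xi_t^2+\frac14\bar\xi_{t+1}$ for $t\le s<N$. Maximizing over $s$ yields $\bar\xi_{t+1}\le\frac43\bar\xi_t^2$. Hence $\|F\|=\xi_N^2\lesssim\epsilon^{2^N}$. ∎

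A single-input gain has only $n$ entries, so it cannot list the $k^2$ entries of $F$. We use the shift register to compute a weighted trace of $F^\top F$ instead.

**Lemma 17.** *For $U,V,F$ as in Lemma 16, there are $H,W,\chi$ satisfying the hypotheses of Proposition 8, with $\dim r=8k-2$, such that*
$$\|F\|^2\lesssim\|f\|\lesssim\|F\|\qquad\text{on }\Xi.$$

*Proof.* Let $\Pi$ be the cyclic shift on $\mathbb R^k$, so that $\Pi^j\mathbf e_k=\mathbf e_j$ for $1\le j\le k$. Put $a=4^{-k-1}$ and
$$H=\begin{bmatrix}\Pi/2&0&0&0\\V&aI&0&0\\0&U&aI&0\\0&0&U^\top&aI\end{bmatrix},\qquad W=[0\ \ 0\ \ 0\ \ V^\top],\qquad\chi=\sum_{j=1}^k\omega_ja^j\,\mathbf e_j^\top W.$$
The diagonal blocks have sizes $k$, $3k-1$, $k$ and $3k-1$. All three maps are affine, and $\xi\mapsto W$ is injective. The eigenvalues of $H$ have modulus $1/2$ or $a$. By (3),
$$f=\sum_{j=1}^k\omega_j\,\mathbf e_j^\top W(H^j-a^jI).$$
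Each $H^j-a^jI$ is the product of $H-aI$ and a bounded matrix, and $W(H-aI)=[0\ \ 0\ \ F^\top\ \ 0]$. Hence $\|f\|\lesssim\|F\|$.

For the other inequality, put $\Gamma=\Pi/2-aI$ and define
$$r(z)=\big(\Gamma^3z,\ V\Gamma^2z,\ F\Gamma z,\ U^\top Fz\big),\qquad z\in\mathbb R^k.$$
Direct multiplication gives $Hr(z)=r(\Pi z/2)$ and $Wr(z)=F^\top Fz$. Therefore
$$\begin{aligned}
f\,r(\mathbf e_k)&=\sum_{j=1}^k\omega_j\Big(2^{-j}\|F\mathbf e_j\|^2-a^j\langle F\mathbf e_j,F\mathbf e_k\rangle\Big)\\
&\ge\Big(\frac{2^{-k}}{k+1}-\frac a{1-a}\Big)\|F\|^2\ \ge\ \tfrac12\,4^{-k}\,\|F\|^2.
\end{aligned}$$
Since $r(\mathbf e_k)$ is bounded on $\Xi$, it follows that $\|f\|\gtrsim\|F\|^2$. ∎

*Proof of Theorem 4.* Put $k=\lfloor n/9\rfloor$ and $\ell=2^{k^2}$. Use (2) with the data of Lemma 17 and $\beta=\xi_1$. This system has $(k+1)+1+(8k-2)=9k$ states. To reach $n$ states, append a diagonal block $I/2$ to $H$ and zero columns to $W$ and $\chi$. This leaves $\|f\|$ unchanged. Proposition 8(d) turns the result into a simple family.

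Lemmas 16(a) and 17 give $|\beta|^{2\ell}\lesssim\|F\|^2\lesssim\|f\|$. By Proposition 8(b), CI holds with order $2\ell$, and so it holds throughout the family. Along the curve of Lemma 16(b), we have $\beta=\epsilon$ and $\|f\|\lesssim\|F\|\lesssim\epsilon^\ell$. Now (4) gives $\mathfrak R_T=\Omega(T^{\alpha(\ell)})$. ∎
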